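# The Communication Cost of Estimating CoVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoVaR depends on two portfolios, which are often held by different institutions. The batching estimator of Huang, Lin and Hong can be run without pooling the portfolios, because one institution only has to name one scenario in each batch. We determine how far this estimator can be improved when the cost is the number $B$ of bits exchanged. Suppose that the joint loss density ranges over a small open ball of twice differentiable densities, positive at the point of interest, and that the loss functions are otherwise arbitrary. Then the minimax mean squared error is $(1+o(1))\,\bar\sigma^2\log_2B/(4B)$, with an explicit constant $\bar\sigma^2$. The lower bound allows any simulation scheme and any number of rounds. Optimally tuned batching needs asymptotically twice the minimum number of bits, and changing its selection rule attains the minimum. If the conditioning loss is a nondegenerate delta-gamma loss and the other loss has a bounded mean squared gradient, an interactive estimator achieves mean squared error $O(1/B)$, uniformly in the number of risk factors.

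## 1 Introduction

A bank can compute its own value-at-risk (VaR) from its own books. Measures of systemic risk need more. The CoVaR of Adrian and Brunnermeier (2016) is a quantile of one portfolio's loss $Y$, given that another portfolio's loss $X$ equals its VaR. When the portfolios belong to two institutions, each can value its own positions under a common set of scenarios, but neither can value the other's. Positions are also confidential (Abbe et al. 2012). It is therefore natural to ask how much the institutions must tell each other.

Huang, Lin and Hong (2022), henceforth HLH, propose two Monte-Carlo estimators of CoVaR. The first builds on Hong (2009). It splits $n$ scenarios into $k$ batches of size $m$, selects one scenario from each batch by the rank of $X$, and returns a sample quantile of the selected values of $Y$. They prove an error bound of order $n^{-1/3}$. Their second estimator solves the conditioning equation in a delta-gamma model, and they report the order $n^{-1/2}$ for it.

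When cost is measured in scenarios, it is known that batching can be improved. Kernel and nearest-neighbor methods reach $n^{-2/5}$ (Bhattacharya and Gangopadhyay 1990), the classical rate for two derivatives (Stone 1980). Lin, Song and Hong (2024) study the additional cost of repricing. Batching, however, has a feature that the scenario count does not show. The holder of $Y$ never needs a value of $X$. It needs only the positions of the selected scenarios, which take about $k\log_2m$ bits.

In this paper we find the smallest number of bits that any method can use. We work on a small open ball of twice differentiable loss densities, and $\bar\sigma^2$ denotes the supremum over this ball of the asymptotic variance in HLH's central limit theorem for batching. The numbers of bits needed for worst-case root mean squared error $\varepsilon\to0$ are as follows.

| Portfolios | Method | Bits |
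|---|---|---|
| Arbitrary loss functions | Best rank-based batching | $(1+o(1))\,\bar\sigma^2\varepsilon^{-2}\log_2(1/\varepsilon)$ |
| Arbitrary loss functions | Best of all protocols | $(\tfrac12+o(1))\,\bar\sigma^2\varepsilon^{-2}\log_2(1/\varepsilon)$ |
| Nondegenerate delta-gamma $X$, bounded $\mathrm E\lvert\nabla Y\rvert^2$ | Circular batching (Section 5) | $O(\varepsilon^{-2})$ |

The second row is the main result. Its lower bound lets each institution know its own loss function completely and compute without limit, so it covers importance sampling, root finding and quasi-Monte Carlo. The third row is of optimal order when the number of risk factors is unrestricted, the class contains a neighborhood of normal linear portfolios, and the two confidence levels are not both $1/2$. We also show that no preassigned choice of batch sizes and ranks, with one observation per batch, improves HLH's rate $n^{-1/3}$.

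The closest earlier work is in information theory. Hadar and Shayevitz (2019) estimate a Gaussian correlation by sending the position of a sample maximum. Hadar et al. (2019) find the exact global minimax constant for interactive estimation of a Gaussian or binary correlation, and their local bounds agree at correlation zero. Liu (2021) studies a joint density at a point. He finds the minimax rates up to constant factors and shows that interaction removes a logarithm. For CoVaR the logarithm survives interaction, and we obtain its exact coefficient around every regular loss distribution, however dependent the losses are.

Our lower bound uses three ideas from these papers. The reduction to rare discrete labels follows Liu. Conditioning the two inputs in opposite orders, and shifting the parameter with common randomness, follow Hadar et al. The new ingredients are a stopping argument that identifies the sharp constant and an embedding of the labels into a given loss distribution that preserves this constant.

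Section 2 defines the problem. Section 3 analyzes batching, and Section 4 proves the lower bound for all protocols. Section 5 treats delta-gamma portfolios, and Section 6 concludes. The proofs of two lemmas are in the appendix.

## 2 Problem Definition

Let $Z\sim N(0,I_d)$ be the vector of risk factors, where $d\ge1$ is public. The losses are Borel functions $X(Z)$ and $Y(Z)$ with joint density $f$. Write $f_X,F_X$ for the density and distribution function of $X$, and $f(y|x),F(y|x)$ for those of $Y$ given $X=x$. Fix $\alpha,\beta\in(0,1)$. The VaR $v=v(f)$ and the CoVaR $c=c(f)$ solve
$$F_X(v)=\alpha,\qquad F(c\,|\,v)=\beta .$$
Put
$$\tau=\beta(1-\beta),\qquad \sigma^2(f)=\frac{\tau}{f(c\,|\,v)^2}.$$
This is the variance in Theorem 3 of HLH. That theorem assumes two derivatives of $F(y|x)$ in $x$. We need a uniform condition of the same order, and we impose it on the density. For $g\in C^2(\mathbb R^2)$, let
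$$\|g\|=\max_{i+j\le2}\ \sup_{x,y}\ (1+|x|+|y|)^3\,\big|\partial_x^i\partial_y^jg(x,y)\big| .$$

**Assumption 1.** The density $f$ lies in the set $\mathcal U$ of densities with $\|f-f^\circ\|<r_0$. Here $f^\circ$ is a density with $\|f^\circ\|<\infty$ that is positive at $(v(f^\circ),c(f^\circ))$, and $r_0>0$ is small enough for (R1) and (R2) below to hold.

The weight $(1+|x|+|y|)^{-3}$ is integrable over lines and over the plane. So for small $r_0$ there are compact intervals $\mathcal X,\mathcal Y$ such that, uniformly over $\mathcal U$:

- **(R1)** $v$ and $c$ are unique, lie in the middle halves of $\mathcal X$ and $\mathcal Y$, and depend continuously on $f$.
- **(R2)** On $\mathcal X\times\mathcal Y$, the functions $f$ and $f_X$ are bounded away from zero, and $f$, $f_X$ and $F(y|x)$ have bounded derivatives up to order two.

The linear and nonlinear examples in Sections 5.1 and 5.2 of HLH are admissible choices of $f^\circ$. Let $\bar\sigma^2=\sup_{f\in\mathcal U}\sigma^2(f)$.

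Institution 1 knows the function $X(\cdot)$, and Institution 2 knows the function $Y(\cdot)$. Both know $\mathcal U$ and share unlimited random coins. In a *$B$-bit protocol* they send at most $B$ bits in total. The coins and the bits sent so far determine who speaks next, and each bit may also depend on the speaker's loss function. The sequence of bits is the *transcript*. One institution then computes an estimate $\hat c$ from everything it knows. Define
$$R(B)=\inf_{B\text{-bit protocols}}\ \ \sup_{(X,Y):\,f\in\mathcal U}\ \mathrm E\,(\hat c-c(f))^2 .$$

Throughout, $C$ is a positive constant that may change from line to line. It may depend on $\alpha,\beta,\mathcal U$ and on quantities declared fixed. It never depends on $d$, the budgets, the batch sizes or the bandwidths.

## 3 Batching Estimation

### 3.1 The Estimators

We consider two selection rules within the same procedure.

**Step 1.** The common coins generate $k$ batches of $m$ independent scenarios. Institution 1 evaluates $X$ on all $n=km$ of them.

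**Step 2.** Institution 1 selects one scenario per batch and sends its position, using $\lceil\log_2m\rceil$ bits.

- The *rank rule* of HLH selects the scenario with the $\lceil\alpha m\rceil$-th smallest $X$.
- The *nearest rule* selects the scenario whose $X$ is closest to $\hat v$. Here $\hat v$ is the $\lceil\alpha n\rceil$-th smallest of $n$ additional values of $X$, projected onto the middle half of $\mathcal X$. Computing it needs no communication.

**Step 3.** Institution 2 evaluates $Y$ on the selected scenarios and obtains $W_1,\dots,W_k$. It returns the $\lceil\beta k\rceil$-th smallest of them, projected onto $\mathcal Y$.

Denote the two estimators by $\hat c^{\rm rank}$ and $\hat c^{\rm near}$. The second is a batchwise nearest-neighbor estimator. The projections serve only to control moments.

### 3.2 Mean Squared Errors

**Lemma 1.** *Suppose that Assumption 1 holds. Let $W_1,\dots,W_k$ be i.i.d. with distribution function $G$, let $\Delta=\sup_{y\in\mathcal Y}|G(y)-F(y|v)|$, and let $\hat c$ be given by Step 3. Then*
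$$\big(\mathrm E(\hat c-c)^2\big)^{1/2}\le\frac{\sigma(f)}{\sqrt k}+C\Big(\Delta+\frac1k\Big),\qquad \mathrm E(\hat c-c)^4\le C(k^{-2}+\Delta^4).$$

*Proof.* Let $H_G(u)=\min\{y\in\mathcal Y:G(y)\ge u\}$, with value $\max\mathcal Y$ if the set is empty. Define $H$ in the same way from $F(\cdot|v)$. Then $\hat c$ has the law of $H_G(U)$, where $U$ is the $\lceil\beta k\rceil$-th smallest of $k$ uniform variables. Moreover,
$$H(u-\Delta)\le H_G(u)\le H(u+\Delta).$$
By (R1) and (R2), $H$ is Lipschitz, $H(\beta)=c$, and $H$ has a bounded second derivative near $\beta$. Hence
$$\Big|H_G(U)-c-\frac{U-\beta}{f(c|v)}\Big|\le C\Delta+C(U-\beta)^2 .$$
The beta variable $U$ satisfies $\mathrm E(U-\beta)^2=\tau/k+O(k^{-2})$ and $\mathrm E(U-\beta)^4=O(k^{-2})$. Minkowski's inequality gives both claims. ∎

**Theorem 1.** *Suppose that Assumption 1 holds. Then*
$$\big(\mathrm E(\hat c^{\rm rank}-c)^2\big)^{1/2}\le\frac{\sigma(f)}{\sqrt k}+C\Big(\frac1m+\frac1k\Big),$$
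$$\big(\mathrm E(\hat c^{\rm near}-c)^2\big)^{1/2}\le\frac{\sigma(f)}{\sqrt k}+C\Big(\frac1{m^2}+\frac1{\sqrt{km}}+\frac1k\Big).$$

*Proof.* For the rank rule, $G(y)=\mathrm E\,\varphi_y(U)$, where $\varphi_y(u)=F(y|F_X^{-1}(u))$ and $U$ is the $\lceil\alpha m\rceil$-th smallest of $m$ uniform variables. The function $\varphi_y$ is bounded and has two bounded derivatives near $\alpha$. Therefore
$$|\varphi_y(u)-\varphi_y(\alpha)-\varphi_y'(\alpha)(u-\alpha)|\le C(u-\alpha)^2,\qquad 0<u<1 .$$
Both $\mathrm E(U-\alpha)$ and $\mathrm E(U-\alpha)^2$ are $O(1/m)$. So $\Delta\le C/m$, and Lemma 1 applies.

For the nearest rule, condition on $\hat v$. Let $X^*$ be the selected loss in a batch, $D=|X^*-\hat v|$ and $s_0=|\mathcal X|/4$. Given $D=s<s_0$, we have $X^*=\hat v\pm s$ with probabilities proportional to $f_X(\hat v\pm s)$. These probabilities are $1/2+O(s)$, so
$$\big|\mathrm E[F(y|X^*)\mid D]-F(y|\hat v)\big|\le C\min(D,s_0)^2 .$$
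Since $\Pr\{D>s\}\le e^{-ms/C}$ for $s\le s_0$, we get $\Delta\le C(m^{-2}+|\hat v-v|)$. The projected quantile function of $X$ is Lipschitz, so $\mathrm E(\hat v-v)^2\le C/n$. Apply Lemma 1 conditionally on $\hat v$, and then Minkowski's inequality. ∎

With a budget of $B$ bits, take $k=\lfloor B/\lceil\log_2m\rceil\rfloor$. Choose $m=\lceil B^{1/2}\rceil$ for the rank rule and $m=\lceil B^{1/4}\rceil$ for the nearest rule. The remainders in Theorem 1 are then $o(k^{-1/2})$. Uniformly over $\mathcal U$,
$$\mathrm E(\hat c^{\rm rank}-c)^2\le(1+o(1))\frac{\bar\sigma^2\log_2B}{2B},\qquad \mathrm E(\hat c^{\rm near}-c)^2\le(1+o(1))\frac{\bar\sigma^2\log_2B}{4B}.\tag{1}$$
With $m=\lceil k^{1/4}\rceil$, the nearest rule also has the classical error $O(n^{-2/5})$.

### 3.3 A Least Favorable Family

Fix any $f_0\in\mathcal U$ and $\zeta\in(0,1)$. In this construction $v$, $c$ and $f_X$ refer to $f_0$. Put $a=(1-\zeta)f_X(v)$.

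We first find a product density that accounts for almost all of $f_0$ near the line $x=v$. There are $C^2$ densities $g_1$ and $g_0$, compactly supported in $(-\infty,c)$ and $(c,\infty)$ respectively, and a number $0<\ell\le|\mathcal X|/8$, such that $g=\beta g_1+(1-\beta)g_0$ satisfies
$$a\,g(y)\le f_0(x,y)\qquad\text{for }|x-v|\le\ell,\ y\in\mathbb R.\tag{2}$$
To obtain them, multiply $f_0(v,\cdot)$ on each side of $c$ by a smooth cutoff with values in $[0,1]$ and compact support in $\{y\ne c:f_0(v,y)>0\}$. Choose each cutoff to keep a fraction at least $1-\zeta/2$ of the mass on its side, and normalize. Then (2) is strict at $x=v$ on the compact support of $g$, and continuity gives $\ell$.

Fix a smooth function $b$ supported in $[-1,1]$, with $0\le b\le1$, $b(0)=1$ and $\int b=1$. For $0<t\le\ell/6$, put
$$b_+(x)=b\Big(\frac{x-v}t\Big),\qquad b_-(x)=b\Big(\frac{x-v}t-2\Big),$$
and for $|\theta|<1$ define
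$$f_\theta(x,y)=f_0(x,y)+\theta a\tau\,[b_+(x)-b_-(x)]\,[g_1(y)-g_0(y)].\tag{3}$$

We use the van Trees inequality (Gill and Levit 1995) in the following form. Let $\theta$ have prior density $\rho^{-1}\cos^2(\pi\theta/2\rho)$ on $[-\rho,\rho]$. Suppose that the likelihood is continuously differentiable in $\theta$, with mean-zero score and Fisher information at most $J$. Then, for every $C^1$ function $\gamma$ and every estimator $\hat\gamma$,
$$\mathrm E(\hat\gamma-\gamma(\theta))^2\ge\frac{(\mathrm E\gamma'(\theta))^2}{J+\pi^2/\rho^2}.\tag{4}$$
All likelihoods below are polynomials in $\theta$ whose support does not depend on $\theta$, and they satisfy these regularity conditions.

**Lemma 2.** *The function $f_\theta$ is a density with the same marginals as $f_0$, and $f_\theta\ge(1-|\theta|)f_0$. There is a constant $C_0$ such that $f_\theta\in\mathcal U$ whenever $|\theta|\le t^2/C_0$. If $\rho\le t^2/C_0$, then in the setting of (4),*
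$$\mathrm E(\hat c-c(f_\theta))^2\ge\frac{(1-\zeta)^2\tau\sigma^2(f_0)-o(1)}{J+\pi^2/\rho^2},\tag{5}$$
*where $o(1)\to0$ as $\rho\to0$, uniformly in $t$ and in the experiment.*

*Proof.* We have $\tau|g_1-g_0|\le g$ and $|b_+-b_-|\le1$. By (2), the perturbation in (3) is at most $|\theta|f_0$ in absolute value. It integrates to zero in each variable, and its norm is at most $C|\theta|/t^2$. Since $\mathcal U$ is open, the first assertions follow.

For $y$ in a fixed neighborhood of $c$, the perturbation adds exactly $\theta(1-\zeta)\tau$ to $F(y|v)$. So for small $\theta$, the function $\theta\mapsto c(f_\theta)$ is $C^1$ and does not depend on $t$. Its derivative at zero is
$$-(1-\zeta)\tau/f_0(c|v)=-(1-\zeta)\sqrt\tau\,\sigma(f_0).$$
Now apply (4). ∎

### 3.4 The Limits of Selection by Rank

A *rank design* is a preassigned list of batch sizes $m_i\ge2$ and ranks $j_i$. From the $i$-th batch it observes only the value of $Y$ at the scenario with the $j_i$-th smallest $X$. It uses $\sum m_i$ scenarios and $\sum\log_2m_i$ bits. The estimator may be any function of the observations, so extrapolation across ranks and batch sizes is allowed.

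**Theorem 2.** *Suppose that Assumption 1 holds. The smallest worst-case mean squared error over rank designs and estimators is:*

*(a) of exact order $n^{-2/3}$, when at most $n$ scenarios are used and $n\to\infty$;*

*(b) $(1+o(1))\,\bar\sigma^2\log_2B/(2B)$, when at most $B$ bits are used and $B\to\infty$.*

*Proof.* The upper bound in (a) is Theorem 1 with $k$ of order $m^2$. The upper bound in (b) is (1).

For the lower bounds, consider one batch of size $m$ and rank $j$ under $f_\theta$. Let $K(x)$ be the $\mathrm{Beta}(j,m-j+1)$ density evaluated at $F_X(x)$. The observation has density $q_\theta(y)=\int f_\theta(x,y)K(x)\,dx$. Put
$$A=\int(b_+-b_-)K,\qquad \bar A=\int_{|x-v|\le\ell}K .$$
Then $\partial_\theta q_\theta=a\tau A(g_1-g_0)$ and $q_\theta\ge(1-|\theta|)a\bar Ag$. Since $\int(g_1-g_0)^2/g=1/\tau$, the Fisher information is at most
$$\frac{\tau}{1-|\theta|}\cdot a\bar A\cdot(A/\bar A)^2 .$$
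Integrating (2) in $y$ gives $a\bar A\le\int f_XK=1$. Also $|A|\le\bar A$.

On $|x-v|\le\ell$ we have $|(\ln K)''|\le Cm$, uniformly in $j$. Start at any $x$ with $|x-v|\le\ell/2$, and move a distance $s\le\ell/2$ in a direction in which the derivative of $K$ at $x$ is nonnegative. The value of $K$ there is at least $K(x)e^{-Cms^2}$. Integrating in $s$ gives $K(x)\le C\sqrt m\,\bar A$, and so $|A|\le Ct\sqrt m\,\bar A$. For $|\theta|\le\rho$, the whole design therefore has information at most
$$J=\frac\tau{1-\rho}\sum_i\min(1,Ct^2m_i).\tag{6}$$

For (a), take $t=n^{-1/6}$ and $\rho=t^2/C_0$. Both $J$ and $\rho^{-2}$ are $O(n^{2/3})$, and (5) gives the bound.

For (b), take
$$t=B^{-1/4}\ln B,\qquad \rho=B^{-1/2}\ln B.\tag{7}$$
Then $\rho/t^2\to0$ and $\rho^{-2}=o(B/\ln B)$. Let $m_*=1/(Ct^2)$, with $C$ as in (6). For $m\ge2$ and $m_*\ge4$,
$$\min(1,m/m_*)\le\log_2m/\log_2m_* .$$
Thus $J\le(2+o(1))\tau B/\log_2B$. Apply (5), let $\zeta\to0$, and take the supremum over $f_0\in\mathcal U$. ∎

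HLH's estimator is therefore asymptotically optimal among rank designs, in rate for scenarios and in constant for bits. Its weakness is that a rank locates $X$ only to within $m^{-1/2}$, although the batch contains a scenario within about $m^{-1}$ of the VaR.

## 4 A Lower Bound for All Protocols

### 4.1 An Information Inequality

Let $h\in(0,1]$. Let $Q$ be the law of independent *labels* $\xi\in\{-1,0,1\}$ and $\eta\in\{0,1\}$ with
$$\Pr\{\xi=1\}=\Pr\{\xi=-1\}=h/2,\qquad\Pr\{\eta=1\}=\beta .$$
For $|\theta|\le1$, define
$$Q_\theta(\xi,\eta)=\big(1+\theta\,\xi\,(\eta-\beta)\big)\,Q(\xi,\eta).$$

**Lemma 3.** *Let $(\xi_i,\eta_i)$, $i\le N$, be i.i.d. with law $Q_\theta$, where $|\theta|<1$. Institution 1 sees the $\xi_i$ and Institution 2 sees the $\eta_i$. For every $N$, every $\lambda>eh$ and every $\zeta\in(0,1]$, the transcript of a deterministic $B$-bit protocol has Fisher information*
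$$J(\theta)\le\frac{\kappa B\ln2}{(1-|\theta|)^2},\qquad\text{where}\quad \kappa=\max\Big\{\frac{\tau+\zeta}{\ln(\lambda/h)-1},\ \frac{2\lambda}{\zeta^2}\Big\}.$$

The proof is in Appendix A. Pointing out one nonzero $\xi_i$ takes about $\log_2(1/h)$ bits and yields information $\tau$. The lemma says that, as $h\to0$, no conversation yields more information per bit.

### 4.2 The Exact Constant

**Theorem 3.** *Suppose that Assumption 1 holds. For every $d\ge1$,*
$$\lim_{B\to\infty}\frac{B}{\log_2B}\,R(B)=\frac{\bar\sigma^2}4 .$$
*The limit is attained by $\hat c^{\rm near}$, which uses one-way communication and independent scenarios.*

*Proof.* The upper bound is (1). For the lower bound, fix $f_0$ and $\zeta$, use the construction of Section 3.3, and choose $t$ and $\rho$ as in (7).

*Step 1: a mixture representation.* Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $|x-v|\le\ell/2$ and to $0$ outside $|x-v|\le\ell$. Put
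$$\Lambda=\int\chi,\qquad \omega=a\Lambda,\qquad h=2t/\Lambda .$$
By (2), the function $f_*(x,y)=f_0(x,y)-a\chi(x)g(y)$ is nonnegative. Its mass is $1-\omega>0$. Define three densities
$$p_1=\frac{b_+}t,\qquad p_{-1}=\frac{b_-}t,\qquad p_0=\frac{\chi-b_+-b_-}{\Lambda-2t}.$$
For a law $\mu$ on the six label pairs, put
$$f[\mu](x,y)=f_*(x,y)+\omega\sum_{\xi,\eta}\mu(\xi,\eta)\,p_\xi(x)\,g_\eta(y).$$
Under $Q$,
$$\mathrm Ep_\xi=\frac\chi\Lambda,\qquad \mathrm E[\xi p_\xi]=\frac{b_+-b_-}\Lambda,\qquad \mathrm Eg_\eta=g,\qquad \mathrm E[(\eta-\beta)g_\eta]=\tau(g_1-g_0).$$
It follows that $f[Q_\theta]=f_\theta$. For fixed $t$, the map $\mu\mapsto f[\mu]$ is continuous in $\|\cdot\|$.

*Step 2: the portfolios.* The law of $Z$ has no atoms. We can therefore fix Borel functions of $Z$ that give the following independent variables:

- a coin with success probability $\omega$;
- a pair $(X_*,Y_*)$ with density $f_*/(1-\omega)$;
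- an index $I$, uniform on $\{1,\dots,N\}$;
- variables $X^{(-1)},X^{(0)},X^{(1)}$ with densities $p_{-1},p_0,p_1$;
- variables $Y^{(0)},Y^{(1)}$ with densities $g_0,g_1$.

Given label sequences of length $N$, set $(X,Y)=(X^{(\xi_I)},Y^{(\eta_I)})$ if the coin succeeds, and $(X,Y)=(X_*,Y_*)$ otherwise. The function $X(\cdot)$ depends only on the $\xi_i$, and $Y(\cdot)$ depends only on the $\eta_i$. The joint loss density is exactly $f[\mu_N]$, where $\mu_N$ is the empirical law of the label pairs.

*Step 3: the reduction.* Take a $B$-bit protocol with worst-case mean squared error $R$. Project its estimate onto $\mathcal Y$, round it to a grid in $\mathcal Y$ of mesh at most $1/B$, and append it to the transcript. The new protocol uses $B'=B+O(\log B)$ bits. Its estimate $\hat c$ is a function of the coins and the transcript, and has root mean squared error at most $\sqrt R+1/B$ on $\mathcal U$.

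Draw $\theta$ from the prior in (4), draw $N$ label pairs from $Q_\theta$, and run the protocol on the portfolios of Step 2. Given the coins, this is a deterministic protocol on the labels. Apply Lemma 3 with $\lambda=(\ln B)^{-2}$. We have $\ln(\lambda/h)=(\frac14+o(1))\ln B$ and $2\lambda/\zeta^2=o(1/\ln B)$. So the information on $[-\rho,\rho]$ is at most
$$J=(4+o(1))\,\frac{(\tau+\zeta)B}{\log_2B},$$
uniformly in $N$ and in the coins. By (5),
$$\mathrm E(\hat c-c(f_\theta))^2\ge(1-o(1))\,\frac{(1-\zeta)^2\tau}{\tau+\zeta}\cdot\frac{\sigma^2(f_0)\log_2B}{4B}.\tag{8}$$

Now hold $B$ fixed and large, and let $N\to\infty$. Then $\mu_N\to Q_\theta$, and so $\|f[\mu_N]-f_\theta\|\to0$ in probability. Since $\mathcal U$ is open, $f[\mu_N]\in\mathcal U$ with probability tending to one. By (R1), $c(f[\mu_N])\to c(f_\theta)$ in probability. Both $\hat c$ and $c(f_\theta)$ lie in the bounded interval $\mathcal Y$. Hence the limit superior of the left side of (8) is at most $(\sqrt R+1/B)^2$.

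Finally, let $B\to\infty$, then let $\zeta\to0$, and take the supremum over $f_0\in\mathcal U$. ∎

Solving for $B$ in Theorems 2(b) and 3 gives the first two rows of the table in Section 1.

**Remark 1.** The portfolios in the proof have a smooth joint law, but they are irregular functions of the risk factors. They are admissible because the batching theory places conditions on the law alone. The next section shows that structure in the loss functions changes the answer.

## 5 Estimation for Delta-Gamma Portfolios

### 5.1 The Model

**Assumption 2.** For a fixed constant $M$, the following hold.

(a) In some orthonormal coordinates, $X=c_1+\sum_{j=1}^d(\delta_jZ_j+\gamma_jZ_j^2)$. The indices can be split into four groups, each with variance $\sum(\delta_j^2+2\gamma_j^2)\ge1/M$.

(b) The function $Y$ is continuously differentiable, and $\mathrm E|\nabla Y(Z)|^2\le M$.

Institution 2 need not know the coordinates in (a). Every delta-gamma loss with variance at most $M/2$ satisfies (b). In particular, we do not require the two gamma matrices to be diagonal in a common basis, as they are in HLH's model.

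### 5.2 The Estimator

In an independent batch, neighboring positions have unrelated losses, so the whole position has to be sent. We instead place each batch on a curve. The first few digits of the position then usually tell Institution 2 on which side of the CoVaR its loss falls. The curve below was used by Kane (2011) to study level sets of Gaussian polynomials. Sending a sample through the index of an accepted proposal is a standard device (Harsha et al. 2010).

For a large integer $k$, let $L=\lceil\log_2k\rceil$, $m=2^L$ and $t=1/m$. Call a scenario a *hit* if $|X-v|\le t$. By (R2), the probability $p$ of a hit satisfies $t/C\le p\le Ct$. Institution 1 can compute $v$ and $p$ without communication. We do not optimize its computing effort.

A *circular batch* is generated from independent $Z,Z'\sim N(0,I_d)$. It consists of the scenarios
$$Z(\vartheta)=Z\cos\vartheta+Z'\sin\vartheta,\qquad \vartheta=2\pi l/m,\quad l=0,\dots,m-1 .$$
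Each of them is $N(0,I_d)$. Let $w$ be the number of hits in the batch divided by $mp$, so that $\mathrm Ew=1$. Say that the batch has *class* $0$ if $w\le1$, and class $j\ge1$ if $2^{j-1}<w\le2^j$. Put $\pi_j=\mathrm E[w;\text{class }j]$.

One *selection* works as follows. Institution 1 draws $j$ with probability $\pi_j$. It scans a fresh public sequence of circular batches, accepting a batch of class $j$ with probability $2^{-j}w$ and rejecting all others. It sends the index $I$ of the first accepted batch, using a prefix code of length at most $2\log_2I+1$. It then chooses a position $l$ uniformly among the hits of that batch.

The accepted batch has density $w$ relative to an ordinary circular batch. Hence, for bounded Borel $\Phi$, the mean of $\Phi$ at the chosen scenario is
$$\frac1{mp}\sum_{l=0}^{m-1}\mathrm E\big[\Phi(Z(2\pi l/m));\ l\text{ is a hit}\big]=\mathrm E\big[\Phi(Z)\,\big|\,|X-v|\le t\big].\tag{9}$$
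Let $W$ be the value of $Y$ at the chosen scenario. The estimator has three steps.

**Step 1.** Make $k_0=\lceil k^{2/3}\rceil$ selections, and send all $L$ binary digits of each position. Institution 2 forms the estimate $\hat c_0$ of Lemma 1 and sets
$$\mathcal J=\mathcal Y\cap[\hat c_0-L^{-2},\ \hat c_0+L^{-2}].$$

**Step 2.** Make $k$ more selections. For each, Institution 1 sends the digits of $l$ one at a time, most significant first. After each digit, Institution 2 replies with one bit saying whether to stop. It stops when the values of $Y$ at the positions still possible are all below $\mathcal J$, or are all above $\mathcal J$, or when all $L$ digits have arrived.

**Step 3.** Institution 2 now knows the projection onto $\mathcal J$ of each of $W_1,\dots,W_k$. It returns the $\lceil\beta k\rceil$-th smallest projection.

If the budget runs out first, Institution 2 returns the midpoint of $\mathcal Y$. Denote the resulting estimator by $\hat c^{\rm circ}$.

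### 5.3 Rate of Convergence

**Lemma 4.** *Under Assumptions 1 and 2(a), $\mathrm E\,w^{3/2}\le C$.*

The proof is in Appendix B.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. There are constants $C_1$ and $C$, independent of $d$, such that for large $B$ the $B$-bit protocol with $k=\lfloor B/C_1\rfloor$ satisfies*
$$\mathrm E(\hat c^{\rm circ}-c)^2\le C/B .$$

*Proof.* We first run the protocol with no budget.

*The error.* By (9) and Assumption 1, $W$ has a bounded density, and its distribution function has $\Delta\le Ct\le C/k$. The fourth-moment bound of Lemma 1 gives
$$\Pr\{c\notin\mathcal J\}\le CL^8k^{-4/3}\le C/k .$$
The output is the projection onto $\mathcal J$ of the estimator of Lemma 1 based on $W_1,\dots,W_k$. When $c\in\mathcal J$, this projection does not increase the error. So the mean squared error is at most $C/k$.

*The cost of an index.* Lemma 4 gives $\pi_j\le C2^{-j/2}$. Given $j$, the index $I$ is geometric with mean $2^j/\pi_j$. Therefore
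$$\mathrm E(\log_2I)^2\le C\sum_{j:\,\pi_j>0}\pi_j\big(1+j+\log_2(1/\pi_j)\big)^2\le C .$$

*The cost of a position.* Let $D$ be the number of digits sent for one selection in Step 2, and put
$$V=\int_0^{2\pi}\Big(\frac{d}{d\vartheta}Y(Z(\vartheta))\Big)^2d\vartheta .$$
For an ordinary batch, $Z(\vartheta)$ and its derivative are independent standard normal vectors, so $\mathrm EV\le2\pi M$. For the accepted batch, Hölder's inequality, Markov's inequality and Lemma 4 give
$$\Pr\{V>2^{s/2}\}\le(\mathrm Ew^{3/2})^{2/3}\,(2\pi M2^{-s/2})^{1/3}\le C2^{-s/6}.$$
After $s$ digits, the possible positions lie in an arc of length at most $2\pi2^{-s}$. By the Cauchy–Schwarz inequality, their values of $Y$ differ from $W$ by at most $(2\pi2^{-s}V)^{1/2}$. Thus, if $D>s$ and $V\le2^{s/2}$, then $W$ is within $C2^{-s/4}$ of $\mathcal J$. The selection is independent of $\mathcal J$, and $W$ has a bounded density. Hence
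$$\Pr\{D>s\mid\mathcal J\}\le C(2^{-s/6}+L^{-2}).$$
Since $D\le L$, it follows that $\mathrm E[D^2\mid\mathcal J]\le C$.

*The total cost.* The digits in Step 1 cost $k_0L\le Ck$ bits. The index lengths are i.i.d. with bounded second moments. Given $\mathcal J$, so are the costs $2D$ in Step 2. By Chebyshev's inequality, for a large enough $C_1$ the total exceeds $C_1k$ with probability at most $C/k$. All outputs lie in $\mathcal Y$, so enforcing the budget adds at most $C/k$ to the mean squared error. ∎

Linear portfolios show that this order is the best possible. The next result is essentially the known hardness of estimating an inner product (Chakrabarti and Regev 2012, Hadar et al. 2019). We derive it from Lemma 3 for completeness.

**Theorem 5.** *Suppose that $\mathcal U$ contains a bivariate normal density, that $(\alpha,\beta)\ne(\frac12,\frac12)$, and that $M$ is sufficiently large. For every large $B$ there is a dimension $d$ in which every $B$-bit protocol has mean squared error at least $1/(CB)$ on some pair of linear portfolios satisfying Assumptions 1 and 2.*

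*Proof.* For normal losses with means $\mu_x,\mu_y$, standard deviations $s_x,s_y$ and correlation $r$, the CoVaR is
$$\mu_y+s_y\big(rz_\alpha+\sqrt{1-r^2}\,z_\beta\big),$$
where $z_\alpha,z_\beta$ are standard normal quantiles. As a function of $r$, this has at most one critical point. Since $\mathcal U$ is open, it contains a normal density whose correlation $r$ is not critical.

Take labels as in Section 4.1, with $h=1$ and with $1/2$ in place of $\beta$. In dimension $N+1$, put
$$X=\mu_x+s_x\Big(\sqrt{|r|}\,Z_0+\sqrt{\tfrac{1-|r|}N}\sum_{i=1}^N\xi_iZ_i\Big),$$
$$Y=\mu_y+s_y\Big(\operatorname{sgn}(r)\sqrt{|r|}\,Z_0+\sqrt{\tfrac{1-|r|}N}\sum_{i=1}^N(2\eta_i-1)Z_i\Big).$$
These losses satisfy Assumption 2 when $N\ge8$ and $M$ is large. Under $Q_\theta$, their correlation tends to $r+(1-|r|)\theta/2$ as $N\to\infty$.

Repeat Step 3 of the proof of Theorem 3 with $\rho=B^{-1/2}$. Lemma 3, with $\lambda=e^2$ and $\zeta=1$, gives $J\le CB$ for every $N$. The limiting CoVaR has a nonzero derivative at $\theta=0$, so (4) gives the lower bound $1/(CB)$. The convergence in $N$ does not depend on the protocol, and a sufficiently large $N$ gives the claim. ∎

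## 6 Conclusions

On a small open ball of regular, twice differentiable loss densities, with no restriction on the loss functions, the number of bits used by the batching estimator of Huang, Lin and Hong can be reduced by an asymptotic factor of two and no more. Selecting the scenario nearest to the VaR achieves this reduction. Neither interaction nor a better simulation scheme improves the leading constant. Under the delta-gamma and gradient conditions of Assumption 2, the logarithmic factor can be removed.

These results are asymptotic and concern the number of bits sent. They give no privacy guarantee. The exact constant for delta-gamma portfolios remains open, as does the question of whether bounded derivatives of both loss functions suffice to remove the logarithm.

## Appendix A. Proof of Lemma 3

Pad the protocol to exactly $B$ bits, and let $\Pi$ be its transcript. Put $\psi_i=\eta_i-\beta$ and $S=\sum_i\xi_i\psi_i$. In Steps 1–3 we take $\theta=0$. The score of $\Pi$ is $\mathrm E[S|\Pi]$, so
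$$J(0)=Nh\tau-\mathrm E\operatorname{Var}(S|\Pi).\tag{10}$$
The inputs that produce a given partial transcript form a product set. So the vectors $\xi$ and $\eta$ remain independent given any partial transcript.

*Step 1: reduction to one coordinate.* Work conditionally on $\Pi$, and define the vector martingale differences
$$D_i=\mathrm E[\xi\mid\xi_{\le i}]-\mathrm E[\xi\mid\xi_{<i}],\qquad D_i'=\mathrm E[\psi\mid\eta_{\ge i}]-\mathrm E[\psi\mid\eta_{>i}].$$
Independence and the orthogonality of martingale differences give
$$\operatorname{Var}(S)\ge\mathrm E\langle\xi-\mathrm E\xi,\ \psi-\mathrm E\psi\rangle^2=\sum_{i,j}\mathrm E\langle D_i,D_j'\rangle^2\ge\sum_i\mathrm E\langle D_i,D_i'\rangle^2 .$$
The coordinates of $D_i$ before $i$ vanish, and those of $D_i'$ after $i$ vanish. Only coordinate $i$ therefore contributes to $\langle D_i,D_i'\rangle$. Averaging over $\Pi$ gives
$$\mathrm E\operatorname{Var}(S|\Pi)\ge\sum_i\mathrm E\big[\operatorname{Var}(\xi_i\mid\Pi,\xi_{<i})\,\operatorname{Var}(\psi_i\mid\Pi,\eta_{>i})\big].\tag{11}$$

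Fix $i$. Let $\mathcal F_s$ be generated by $\xi_{<i}$, $\eta_{>i}$ and the first $s$ bits. Given $\mathcal F_s$, the two inputs are still independent. Define
$$u_s=\mathrm E[\xi_i^2|\mathcal F_s],\qquad \bar\xi_s=\mathrm E[\xi_i|\mathcal F_s],\qquad \bar\psi_s=\mathrm E[\psi_i|\mathcal F_s],$$
$$z_s=\mathrm E[\psi_i^2|\mathcal F_s]=\tau+(1-2\beta)\bar\psi_s .$$
Then $u_sz_s=\mathrm E[\xi_i^2\psi_i^2|\mathcal F_s]$ is a martingale with mean $h\tau$. By (10) and (11), $J(0)\le\sum_i\mathrm E\Gamma_i$, where
$$\Gamma_i=u_Bz_B-(u_B-\bar\xi_B^2)(z_B-\bar\psi_B^2)\le\min\big\{u_Bz_B,\ \ u_B\bar\psi_B^2+\bar\xi_B^2\big\}.\tag{12}$$

*Step 2: stopping.* Let $K_s$ be the Kullback–Leibler divergence, in natural units, of the law of $(\xi_i,\eta_i)$ given $\mathcal F_s$ relative to $Q$. By convexity, $K_s$ is a submartingale. It is the sum of three nonnegative terms, which come from the event $\{\xi_i\ne0\}$, from the sign of $\xi_i$, and from $\eta_i$. The first is at least $u_s\ln(u_s/h)-u_s+h$. Pinsker's inequality bounds the other two. With the convention $0/0=0$, we get
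$$K_s\ge u_s\big(\ln(u_s/h)-1\big),\qquad K_s\ge\frac{\bar\xi_s^2}{2u_s}+2\bar\psi_s^2 .\tag{13}$$

Let $T$ be the first $s\le B$ at which $u_s>\lambda$ or $|\bar\psi_s|>\zeta$, and let $T=\infty$ if there is none. Since $u_0=h$ and $\bar\psi_0=0$, we have $T\ge1$. A bit from Institution 1 leaves $\bar\psi_s$ unchanged, and a bit from Institution 2 leaves $u_s$ unchanged. So only one of the two thresholds is crossed at time $T$. By (12) and (13), there are three cases.

- If $T\le B$ and $u_T>\lambda$, then $z_T\le\tau+\zeta$. Hence $u_Tz_T\le(\tau+\zeta)K_T/(\ln(\lambda/h)-1)\le\kappa K_T$.
- If $T\le B$ and $|\bar\psi_T|>\zeta$, then $u_Tz_T\le\lambda\le\lambda K_T/(2\zeta^2)\le\kappa K_T$.
- If $T=\infty$, then $\Gamma_i\le\lambda\bar\psi_B^2+\bar\xi_B^2\le2\lambda K_B\le\kappa K_B$.

Optional stopping, applied first to $u_sz_s$ and then to $K_s$, gives
$$\mathrm E\Gamma_i\le\mathrm E[u_Tz_T;\,T\le B]+\mathrm E[\Gamma_i;\,T=\infty]\le\kappa\,\mathrm EK_{T\wedge B}\le\kappa\,\mathrm EK_B .$$

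*Step 3: summation.* Apply the chain rule for divergence to $\xi$ in increasing order and to $\eta$ in decreasing order. It shows that the sum over $i$ of $\mathrm EK_B$ is the expected divergence of the law of $(\xi,\eta)$ given $\Pi$ relative to $Q^{\otimes N}$. Since $\Pi$ is a function of the inputs, this equals the entropy of $\Pi$, which is at most $B\ln2$. Hence $J(0)\le\kappa B\ln2$.

*Step 4: other values of $\theta$.* Let $\theta\ne0$. Before running the protocol, use common coins to overwrite each label pair, independently with probability $|\theta|$, by a draw from $Q_{\operatorname{sgn}\theta}$. Inputs with law $Q_{\theta'}$ become inputs with law $Q_{\theta+(1-|\theta|)\theta'}$.

For each value of the coins, this is a deterministic $B$-bit protocol on the original inputs. So the coins and the transcript together have Fisher information at most $\kappa B\ln2$ about $\theta'$ at $\theta'=0$. The transcript alone has no more, and its information equals $(1-|\theta|)^2J(\theta)$. ∎

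## Appendix B. Proof of Lemma 4

We first show that
$$\mathrm E\big[|\nabla X|^{-1/2};\ |X-v|\le t\big]\le Ct .\tag{14}$$
For a standard normal variable $G$, real $u$ and $s>0$, Gaussian integration and the inequality $e^x\ge1+x$ give
$$\big|\mathrm Ee^{iu(\delta G+\gamma G^2)}\big|^{-4}=(1+4\gamma^2u^2)\exp\Big(\frac{2\delta^2u^2}{1+4\gamma^2u^2}\Big)\ge1+2(\delta^2+2\gamma^2)u^2,$$
$$\big(\mathrm Ee^{-s(\delta+2\gamma G)^2}\big)^{-2}=(1+8\gamma^2s)\exp\Big(\frac{2\delta^2s}{1+8\gamma^2s}\Big)\ge1+2(\delta^2+2\gamma^2)s .$$
Multiply these bounds over the indices of each group in Assumption 2(a). By the first bound, the contribution of the first three groups to $X$ has a characteristic function of modulus at most $(1+2u^2/M)^{-3/4}$. This is integrable, so that contribution has a density bounded by $C$.

Let $\nabla_4X$ be the gradient in the coordinates of the fourth group. By the second bound,
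$$\mathrm Ee^{-s|\nabla_4X|^2}\le(1+2s/M)^{-1/2}.$$
Taking $s=x^{-2}$ gives $\Pr\{|\nabla_4X|\le x\}\le Cx$. Hence $\mathrm E|\nabla_4X|^{-1/2}\le C$. Conditioning on the fourth group and using $|\nabla X|\ge|\nabla_4X|$ proves (14).

Now let $x(\vartheta)=X(Z(\vartheta))$, and let $A=\{\vartheta:|x(\vartheta)-v|\le t\}$, a subset of the circle. The function $x$ is a trigonometric polynomial of degree at most two. It is almost surely nonconstant, since $x'(0)=\nabla X(Z)\cdot Z'\ne0$. It therefore takes each value at most four times. So $A$ has at most eight components, and $\int_A|x'|\le8t$. Hölder's inequality gives
$$|A|^{3/2}\le\Big(\int_A|x'|\Big)^{1/2}\int_A|x'|^{-1/2}\le(8t)^{1/2}\int_A|x'|^{-1/2}.$$
Given $Z(\vartheta)$, the derivative $x'(\vartheta)$ is normal with mean zero and standard deviation $|\nabla X(Z(\vartheta))|$. Since $\mathrm E|G|^{-1/2}<\infty$, (14) yields $\mathrm E|A|^{3/2}\le Ct^{3/2}$.

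The batch has at most $m|A|/(2\pi)+8$ hits. Since $p\ge t/C$ and $mt=1$, we have $w\le C(|A|/t+1)$. The lemma follows. ∎
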